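# Error-Correcting Prompts: Optimal Approximation from a Corrupted Context in One Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Irrelevant and corrupted tokens degrade language models. In the approximation theory of Nakada et al. (2025), a few such tokens cause an error that no prompt length removes. We determine how much of this loss is unavoidable.

Let an adversary make $\delta T$ insertions and deletions in a prompt of $T$ words, where $\delta<1$ and the vocabulary $\mathcal U$ is finite and sufficiently large. We construct a transformer of fixed depth, width and weights that still has random access, in one forward pass, to $(1-\delta-\varepsilon)T\log|\mathcal U|$ bits stored in the prompt. Its positional encodings depend on $T$ but not on the stored content. No model can improve the factor $1-\delta$, however many tokens it generates. Consequently, the optimal error for $\beta$-times differentiable functions of $p$ variables is of order $((1-\delta)T\log|\mathcal U|)^{-\beta/p}$. Any linear number of additional random words can be tolerated at the same rate.

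The proof gives codes that approach the Singleton bound and are decoded by threshold circuits of constant depth. To our knowledge, no code of constant rate was previously known to have such a decoder for a constant fraction of worst-case errors.

## 1 Introduction

A prompt rarely reaches a language model in clean form. It is mixed with retrieved passages, truncated, or assembled from the outputs of unreliable agents. Even one irrelevant sentence can reduce accuracy sharply (Shi et al., 2023).

Nakada, Ji, Cai, Zou and Zhang (2025) give a framework in which this effect can be studied. They build a fixed transformer that executes a neural network described by its prompt, and they derive approximation rates for smooth functions. Their Corollary 5.2 shows that appending a Poisson number of random words leaves this transformer with an error bounded away from zero. This leaves a basic question open. Is the fragility a feature of one construction, or must every transformer pay for robustness with a worse rate or a longer chain of thought?

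Repeating the instructions does not help much. Each fact would need more than $\delta T$ copies to survive $\delta T$ deletions, so only boundedly many facts would fit. Error-correcting codes use the space efficiently, but the transformer must then decode them with a constant number of layers and a constant number of registers per token. The standard decoders for codes of constant rate either solve large linear systems or iterate for a number of rounds that grows with the length.

We show that one forward pass nevertheless does essentially as well as an unrestricted decoder.

**Our Contributions**

1. We determine the capacity of a corrupted prompt. A fixed transformer retrieves information at any rate below $1-\delta$ after $\delta T$ adversarial edits (Theorem 3.1), and no model exceeds this rate. Exact emulation of deep networks survives the same corruption without extra generated tokens.
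2. We find the optimal approximation error for $\mathcal C^\beta$ functions under corruption, up to constants depending only on $p$ and $\beta$ (Theorems 4.1 and 4.2).
3. We construct codes of nearly optimal rate, for substitutions as well as insertions and deletions, whose encoders and decoders lie in non-uniform $\mathsf{TC}^0$ (Corollary 3.3).

**Organization of Paper** Section 2 defines the model. Section 3 presents the retrieval theorem, and Section 4 the approximation bounds. Section 5 draws consequences for prompt design, and Section 6 discusses limitations. The Appendix contains the complete proofs.

### 1.1 Related Works

**Prompt Engineering Theory** Universality of prompting was proved by Wang et al. (2023) and Petrov et al. (2024), and Turing completeness by Qiu et al. (2025). Hsu and Lai (2026) obtain rates for random attention layers. Meyer et al. (2025) and Yu et al. (2026) study the limits of soft and hard prompts. The positive results in these works assume that the prompt arrives intact. The rate $\tilde O(T^{-2\beta/p})$ of Nakada et al. also uses real-valued words and order $T$ generated tokens. Theorem 4.2 excludes that rate for a fixed finite vocabulary, even without corruption.

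**Parallel Decoding** Transformers of logarithmic precision compute within $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023), so our question requires constant-depth decoding. Expander codes have constant rate and are decoded in logarithmically many rounds (Sipser and Spielman, 1996; Zémor, 2001). Efficiently decodable codes approach the Singleton bound for substitutions (Guruswami and Indyk, 2005) and for edits (Haeupler and Shahrasbi, 2017). Good codes can be *encoded* in constant depth (Gál et al., 2013). The constant-depth *decoders* known to us have vanishing rate (Goldwasser et al., 2007), or use randomized encoding against errors chosen without seeing the codeword (Cheng et al., 2017).

Our components are adapted from earlier work: synchronization strings (Haeupler and Shahrasbi, 2017, 2018), distance amplification (Alon et al., 1995), Zémor's decoder, and lifted codes (Guo et al., 2013). The nested parity tests in Lemma B.4 come from the relaxed locally correctable codes of Kumar and Mon (2024) and Cohen and Yankovitz (2024). The new step is to run all these tests at once after a constant number of expander rounds. This turns every remaining error into an erasure, and erasures can be filled by a closed formula. We also arrange the whole computation to fit in the linear workspace of a transformer.

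### 1.2 Notation

Logarithms are in base 2. We write $[n]=\{1,\dots,n\}$, $\sigma(t)=\max\{t,0\}$, and $\mathbb I\{\cdot\}$ for an indicator. For $\beta\in\mathbb N$, the class $\mathcal C^\beta_{\rm u}([0,1]^p)$ consists of the functions whose partial derivatives of order at most $\beta$ are continuous and bounded by 1 in absolute value. The class $\mathsf{TC}^0$ consists of non-uniform threshold circuits of constant depth and polynomial size. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

## 2 Preliminaries

### 2.1 Transformers

We use the architecture of Nakada et al. For tokens $H=[h_1,\dots,h_n]\in\mathbb R^{D\times n}$, a layer applies the two maps

$$
\mathrm{Attn}(H)_j=h_j+\sum_m\sum_{j'\in[n]}\sigma(\langle Q_mh_j,K_mh_{j'}\rangle)V_mh_{j'},
\qquad
\mathrm{FFN}(H)=H+W_2\sigma(W_1H).
$$

A transformer $\mathrm{TF}_\Theta$ is a composition of such layers. It generates a token by appending the last column of $\mathrm{TF}_\Theta(H)$ to $H$.

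### 2.2 Prompts and Their Corruption

A vocabulary is a finite set $\mathcal U\subset\mathbb R^d$ of at least two word embeddings. A prompt is a string $\mathbf u\in\mathcal U^T$. An *edit* inserts or deletes one word, so a substitution costs two edits.

**Definition 2.1.** For a string $\xi$ of irrelevant words, let $\mathcal D_K(\mathbf u;\xi)$ be the set of strings obtained by interleaving $\mathbf u$ with a subsequence of $\xi$ and then making at most $K$ edits. We write $\mathcal D_K(\mathbf u)$ when $\xi$ is empty.

A token consists of a data slot, a flag, a word slot and a positional encoding. A received string $\mathbf v=(v_1,\dots,v_n)$ and a query $x$ are presented as

$$
h_j=(0,0,v_j,\mathbf p_j)\quad(j\in[n]),\qquad h_{n+1}=(x,1,0,\mathbf p_{n+1}).
$$

We denote the first coordinate of the first generated token by $\hat f_{\Theta,\mathbf v}(x)$. The sequence $(\mathbf p_j)_j$ is the *positional table*. Its entries will be rationals with $O(\log T)$ bits.

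*Remark 2.1.* Positions are assigned after corruption, so they do not reveal where a word originally stood. The table may depend on $T$, as in Li et al. (2024), but it never depends on the task, the prompt or the corruption. This differs from Nakada et al., whose encodings have a closed form but contain a layer index chosen for each word.

## 3 Prompting Transformers to Correct Errors

Our main result says that a corrupted prompt can serve as an exact random-access memory.

**Theorem 3.1.** *Fix $\delta\in[0,1)$, $\varepsilon\in(0,1-\delta)$ and $\Lambda\ge0$. Let $\mathcal U$ be any vocabulary whose size exceeds a constant depending on $\delta,\varepsilon,\Lambda$, and fix $A\ge1$. There are a transformer $\mathrm{TF}_\Theta$ and $c>0$ such that, for every large $T$, there are a positional table and a map*

$$
\mathrm{Enc}:\{0,1\}^k\to\mathcal U^T,\qquad k=\lfloor(1-\delta-\varepsilon)T\log|\mathcal U|\rfloor,
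$$

*with the following property. With probability at least $1-2^{-cT}$ over a uniform $\xi\in\mathcal U^{\lfloor\Lambda T\rfloor}$,*

$$
\hat f_{\Theta,\mathbf v}(i)=\sum_{0\le t<A\log T}2^t\,b_{i+t}
$$

*holds simultaneously for all $\mathbf b\in\{0,1\}^k$, all $\mathbf v\in\mathcal D_{\delta T}(\mathrm{Enc}(\mathbf b);\xi)$ and all $i\in[k]$. Here $b_j=0$ for $j>k$.*

The depth, width and weights do not depend on $T$. The adversary may know the model, the message, the query and $\xi$. Since $\mathcal D_K(\mathbf u)\subset\mathcal D_K(\mathbf u;\xi)$ for every $\xi$, the guarantee against edits alone is deterministic.

*Proof Sketch.* The forward pass has five stages.

1. Markers carried by the words restore almost all original positions.
2. A code of constant length, spread over an expander, reduces the errors to a small constant fraction.
3. Nine rounds of expander decoding, on a graph of degree about $\frac12\log T$, reduce this fraction to $O(\log^{-8}T)$.
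4. Parity tests on nested intervals produce a small set that contains every remaining error.
5. This set is erased, and each requested symbol is recovered by Lagrange interpolation on one line of a finite plane.

Stage 4 replaces the usual long iteration. Around each error there is an interval in which the errors are dense enough to be counted, yet too sparse to cancel in the tests. Intervals of this density cannot cover much of the word. $\square$

The theorem yields a robust form of the emulation result of Nakada et al. For example, $\mathcal W$ below may be their class of coarse weight matrices of a given rank over a finite vocabulary.

**Corollary 3.2.** *Take the parameters of Theorem 3.1 and a finite set $\mathcal W$ of at least two $d\times d$ matrices. One fixed transformer, with a table depending only on $T$, has the following property for large $T$. Every network*

$$
g(z)=W_L\sigma(\cdots\sigma(W_1z)\cdots),\qquad W_\ell\in\mathcal W,\quad L\lceil\log|\mathcal W|\rceil\le k,
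$$

*has a prompt of length $T$ such that, under the corruptions of Theorem 3.1, the data slot of the $L$-th generated token equals $g(z)$ for every query $z\in[0,1]^d$.*

### 3.1 Good Codes with Constant-Depth Decoders

The construction also has a consequence that does not mention transformers.

**Corollary 3.3.** *The following codes exist for all large lengths $T$, with encoders and decoders in $\mathsf{TC}^0$.*

1. *For $\delta\in[0,1)$ and $\varepsilon\in(0,1-\delta)$: codes of rate at least $1-\delta-\varepsilon$, over an alphabet of constant size, that correct any $\delta T$ edits and hence any $\delta T/2$ substitutions.*
2. *For $\varepsilon\in(0,1)$: binary codes of rate at least $1-\varepsilon$ that correct any $c_\varepsilon T$ substitutions, where $c_\varepsilon>0$.*

## 4 Approximation Bounds of Corrupted Prompts for Smooth Functions

By a *model* we mean any rule that assigns a function $\hat f_{\mathbf v}:[0,1]^p\to\mathbb R$ to each string $\mathbf v$. Its error under $K$ edits is

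$$
\mathcal E(T,K)=\sup_{f\in\mathcal C^\beta_{\rm u}([0,1]^p)}\ \min_{\mathbf u\in\mathcal U^T}\ \max_{\mathbf v\in\mathcal D_K(\mathbf u)}\|\hat f_{\mathbf v}-f\|_{\infty}.
$$

**Theorem 4.1.** *Fix $p,\beta\in\mathbb N$, $\delta\in[0,1)$ and $\Lambda\ge0$. Let $|\mathcal U|$ exceed a constant depending on $\delta$ and $\Lambda$. There is a fixed transformer, with a table depending only on $T$, whose first generated token satisfies*

$$
\mathcal E(T,\lfloor\delta T\rfloor)\le C_{p,\beta}\big((1-\delta)T\log|\mathcal U|\big)^{-\beta/p}
$$

*for all large $T$. With probability $1-2^{-\Omega(T)}$ over a uniform $\xi\in\mathcal U^{\lfloor\Lambda T\rfloor}$, the same prompts $\mathbf u$ achieve this bound on all of $\mathcal D_{\delta T}(\mathbf u;\xi)$.*

The converse follows Singleton's argument. It covers every architecture, every positional table and every length of chain of thought.

**Theorem 4.2.** *For every model and every integer $0\le K<T$,*

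$$
\mathcal E(T,K)\ge c_{p,\beta}\big((T-K)\log|\mathcal U|\big)^{-\beta/p},
$$

*and at most $(T-K)\log|\mathcal U|$ bits can be stored recoverably under $K$ edits. If $K\ge T$, then $\mathcal E(T,K)\ge1$. All three statements hold even if the only edits allowed are insertions.*

## 5 Consequences for Prompt Engineering

### 5.1 The Cost of an Irrelevant Token

Theorems 3.1 and 4.2 separate two kinds of irrelevant content. Up to $\varepsilon T$ words in total, each adversarial word cancels one useful word, while random words cancel none. The random words may outnumber the prompt by any fixed factor. The error floor that Nakada et al. found for random words therefore does not hold for all transformers.

### 5.2 Prompt Length and Inference Time

For a large vocabulary and small target error $e$, the necessary and sufficient prompt length is of order

$$
\frac{e^{-p/\beta}}{(1-\delta)\log|\mathcal U|}.
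$$

One generated token attains this length. Further tokens can save at most a constant factor.

### 5.3 Unreliable Agents

Suppose that an even number of agents each deliver an equal segment of the prompt, and that a faulty agent may replace its segment by any string that is no longer. If a fraction $\alpha<1/2$ of the agents is faulty, Theorem 4.1 applies with $\delta=2\alpha$. The aggregator need not know which agents failed.

The threshold $1/2$ is exact. Join the first half of a prompt for $f\equiv1$ to the second half of a prompt for $f\equiv-1$. On this string, every model errs by at least 1 for one of the two targets.

## 6 Discussion

Constant depth and constant width impose no asymptotic penalty on the robustness of prompts over large vocabularies. The limit is the one that holds for an unrestricted decoder.

Our results concern expressivity. They do not show that training finds these weights, and the constants are large. Attention is bidirectional, as in Nakada et al., and the query and generated tokens are assumed intact. The positional table stores graphs and decoding tables, some obtained by the probabilistic method. We do not know whether the same capacity is attainable when $\mathbf p_j$ reveals only $j$ and $T$. Another open problem is the range $\delta\ge1$, where a unique answer is impossible but one forward pass might still produce a short list of answers.

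## References

- Alon, N., Edmonds, J., Luby, M. (1995). Linear time erasure codes with nearly optimal recovery. *FOCS*.
- Cheng, K., Ishai, Y., Li, X. (2017). Near-optimal secret sharing and error correcting codes in AC⁰. *TCC*.
- Cohen, G., Yankovitz, T. (2024). Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. *CCC*.
- Gál, A., Hansen, K. A., Koucký, M., Pudlák, P., Viola, E. (2013). Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates. *IEEE Trans. Inf. Theory*.
- Goldwasser, S., Gutfreund, D., Healy, A., Kaufman, T., Rothblum, G. (2007). Verifying and decoding in constant depth. *STOC*.
- Guo, A., Kopparty, S., Sudan, M. (2013). New affine-invariant codes from lifting. *ITCS*.
- Guruswami, V., Indyk, P. (2005). Linear-time encodable/decodable codes with near-optimal rate. *IEEE Trans. Inf. Theory*.
- Haeupler, B., Shahrasbi, A. (2017). Synchronization strings: codes for insertions and deletions approaching the Singleton bound. *STOC*.
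- Haeupler, B., Shahrasbi, A. (2018). Synchronization strings: explicit constructions, local decoding, and applications. *STOC*.
- Hsu, A., Lai, R. (2026). Training-free universal approximation by prompting random transformers. arXiv:2608.09558.
- Kolmogorov, A. N., Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*.
- Kumar, V. M., Mon, G. (2024). Relaxed local correctability from local testing. *STOC*.
- Li, Z., Liu, H., Zhou, D., Ma, T. (2024). Chain of thought empowers transformers to solve inherently serial problems. *ICLR*.
- Lu, J., Shen, Z., Yang, H., Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.*
- Marcus, A., Spielman, D., Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.*
- Merrill, W., Sabharwal, A. (2023). The parallelism tradeoff: limitations of log-precision transformers. *TACL*.
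- Meyer, M., Michelessa, M., Chaux, C., Tan, V. Y. F. (2025). Memory limitations of prompt tuning in transformers. arXiv:2509.00421.
- Nakada, R., Ji, W., Cai, T., Zou, J., Zhang, L. (2025). A theoretical framework for prompt engineering: approximating smooth functions with transformer prompts. arXiv:2503.20561.
- Petrov, A., Torr, P., Bibi, A. (2024). Prompting a pretrained transformer can be a universal approximator. *ICML*.
- Qiu, R., Xu, Z., Bao, W., Tong, H. (2025). Ask, and it shall be given: on the Turing completeness of prompting. arXiv:2411.01992.
- Shi, F., et al. (2023). Large language models can be easily distracted by irrelevant context. *ICML*.
- Sipser, M., Spielman, D. (1996). Expander codes. *IEEE Trans. Inf. Theory*.
- Wang, Y., Chauhan, J., Wang, W., Hsieh, C.-J. (2023). Universality and limitations of prompt tuning. arXiv:2305.18787.
- Weiss, G., Goldberg, Y., Yahav, E. (2021). Thinking like transformers. *ICML*.
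- Yu, L., Liu, S., Jin, G., Li, X., Gao, X.-S. (2026). On the capability and limitation of hard prompt. arXiv:2609.32302.
- Zémor, G. (2001). On expander codes. *IEEE Trans. Inf. Theory*.

# Appendix

Appendix A lists the cited tools and reduces transformer constructions to a simple programming model. Appendix B builds the code and proves the results of Section 3. Appendix C proves the results of Section 4. In all constructions, $T$ is sufficiently large.

## A Tools

### A.1 Cited Results

**(F1) Expanders** (Marcus et al., 2018). For all $n\ge1$ and $\Delta\ge3$, there is a $\Delta$-regular bipartite multigraph with $n$ vertices per side whose neighbor-averaging operator has norm at most $\lambda=2/\sqrt\Delta$ on functions of mean zero. Hence vertex sets of densities $s,s'$ on opposite sides are joined by at most a fraction $ss'+\lambda\sqrt{ss'}$ of the edges.

**(F2) Classical codes.** For each $\eta>0$, the Gilbert–Varshamov bound gives $\rho\in(0,1/4)$ such that, for all large $\Delta$, some binary linear code has length $\Delta$, dimension at least $(1-\eta)\Delta$ and distance at least $2\rho\Delta$.

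Over a field with at least $\Delta$ elements, the Reed–Solomon code of length $\Delta$ and dimension $k'$ has distance $\Delta-k'+1$. It corrects $e$ errors and $e'$ erasures whenever $2e+e'\le\Delta-k'$.

Every linear code of dimension $k'$ has $k'$ *information coordinates*. Their values can be chosen freely, and they determine the codeword linearly.

**(F3) Entropy** (Kolmogorov and Tikhomirov, 1959). The logarithm of the covering number of $\mathcal C_{\rm u}^\beta([0,1]^p)$ at sup-norm radius $r$ is $\Theta(r^{-p/\beta})$ as $r\to0$, with constants depending on $p,\beta$.

### A.2 Array Programs

The following language is in the spirit of Weiss et al. (2021). An *array program* is a finite list of instructions, independent of $T$, acting on integer arrays of length $M=O(T)$. It may use a fixed number of constant arrays that depend only on $T$. Inputs and constants are bounded by $T^{O(1)}$. The instructions are:

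- entrywise $+$, $-$, $\times$ and $\sigma$;
- entrywise $\lfloor z/y\rfloor$, for $z\ge0$ and $y\ge1$;
- $\mathrm{Sum}(a,b,v)_i=\sum_{i'\in[M]}\mathbb I\{a_i=b_{i'}\}v_{i'}$.

All values remain bounded by $T^{O(1)}$. The entrywise operations give comparisons, maxima and remainders. The instruction Sum adds entries within groups and reads entries at computed addresses. With constant arrays $b$ and $v$, it also *looks up* any function whose domain has $O(T)$ elements and whose arguments and values are bounded by $T^{O(1)}$. Weighted group sums pack $O(\log T)$ bits into an integer, and division unpacks them. We freely index arrays by any set of size $O(T)$.

A string is represented by the array of its word numbers in $[|\mathcal U|]$, padded with zeros.

**Lemma A.1.** *(a) Every array program is computed by $\mathsf{TC}^0$ circuits.*

*(b) Fix $\delta<1$ and put $T_0=\lceil(1-\delta)T\rceil$. For every array program, a fixed transformer, with a table depending only on $T$, runs it on every string of between $T_0$ and $M$ words followed by $O(T)$ flagged tokens. It delivers the first entry of the result to every token.*

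*Proof.* (a) Any function of $O(\log T)$ bits has a depth-two circuit of polynomial size. This covers the entrywise instructions and each summand of Sum. The sum is a combination of bits with polynomially bounded weights. Threshold gates test each of its polynomially many possible values, and disjunctions of these tests give its binary digits.

(b) Enlarge $M$ to a fixed integer multiple of $T_0$. Store each array in dedicated coordinates of the first $T_0$ tokens, with $M/T_0$ entries per token and zeros at later tokens. Let $S=T^{O(1)}$ bound all the values below. The encoding $\mathbf p_j$ contains

$$
1,\quad j,\quad S,\quad Sj,\quad Sj^2,\quad \mathbb I\{j\le T_0\},
$$

its share of the constant arrays and of the index array $(i)_{i\in[M]}$, and zeros for workspace. Each instruction writes to fresh coordinates.

Feed-forward layers perform $+$, $-$ and $\sigma$. For products, the score $\pm a_j-S(j-j')^2$ is bilinear in the tokens $j$ and $j'$. If $|a_j|\le S$, two heads give

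$$
\sum_{j'}\Big[\sigma\big(a_j-S(j-j')^2\big)-\sigma\big(-a_j-S(j-j')^2\big)\Big]v_{j'}=a_jv_j. \tag{A.1}
$$

This holds for real $a_j$ and arbitrary real $v$.

For integers,

$$
\mathbb I\{a=b\}=\sigma(a-b+1)-2\sigma(a-b)+\sigma(a-b-1).
$$

Thus Sum takes three heads for each pair of storage slots. For division, use

$$
\min\{M,\lfloor z/y\rfloor\}=\sum_{i'\in[M]}\big[\sigma(z-yi'+1)-\sigma(z-yi')\big]. \tag{A.2}
$$

The scores are again bilinear, and the value is $\mathbb I\{j'\le T_0\}$. A fixed number of steps of long division in base $M$ then gives $\lfloor z/y\rfloor$. After each instruction, multiply the result by $\mathbb I\{j\le T_0\}$ using (A.1).

It remains to load the input. Some linear functional is injective on $\mathcal U$, so a feed-forward layer can compute word numbers by piecewise linear interpolation. Set this number to zero on flagged tokens. Equality heads with key $j'$ copy the $i$-th number to array entry $i$. A head with constant score 1 sends the sum of the data slots, or of the flags, to every token. Equality heads also broadcast the result. $\square$

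We record two features of this construction.

- **(P1)** Division by an integer $y$ is also exact for real $z\in[0,T^{O(1)}]$, unless $z\bmod y\in(y-1,y)$. Indeed, $\sigma(z-t+1)-\sigma(z-t)=\mathbb I\{z\ge t\}$ outside $(t-1,t)$, and long division only tests and subtracts multiples of $y$.
- **(P2)** For $j>T_0$, the vector $\mathbf p_{j+1}$ is a fixed linear function of $\mathbf p_j$.

## B Technical Details and Proofs for Section 3

Put $\eta=\varepsilon/10$, and take $\rho$ from (F2). We present the five stages in decoding order.

### B.1 Restoring Positions

Each word will carry markers and a payload. For an estimate of the $T$ payloads, let $\phi(j)$ be 0, 1 or 2 according as payload $j$ is correct, erased or wrong.

**Lemma B.1.** *There are an alphabet $\Sigma$ and an integer $m$, depending only on $\eta,\Lambda$, with the following property. Identify $\Sigma^{3m}\times\Pi$ with a subset of $\mathcal U$, where $\Pi$ is a payload alphabet. There are fixed markers in $\Sigma^{3m}$ for the $T$ positions and an array program such that, with probability $1-2^{-\Omega(T)}$ over $\xi$, the following holds. For every prompt $\mathbf u$ with these markers and every $\mathbf v\in\mathcal D_{\delta T}(\mathbf u;\xi)$, the program estimates the payloads with*

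$$
\sum_{j\in[T]}\phi(j)\le(\delta+\eta)T.
$$

*Proof.* Set $\tau=\eta/(6(13+6\Lambda))$, choose $\Sigma$ with $|\Sigma|^{\tau^2}\ge32$, and put

$$
w=\Big\lfloor\frac{\log T}{2\log|\Sigma|}\Big\rfloor,\qquad m=\lceil4\log|\Sigma|\rceil.
$$

Then $2^{wm}\ge T$.

**Part (a): markers.** Choose independent uniform strings $\pi_a\in\Sigma^w$ for $a\in\mathbb F_{2^w}$. A *false matching* between $\pi_a$ and $\pi_{a'}$ is a common subsequence in which every matched pair of offsets $r,r'$ satisfies $(a,r)\ne(a',r')$.

A prescribed false matching of size $t$ occurs with probability $|\Sigma|^{-t}$. This also holds when $a=a'$: an increasing partial injection without fixed points has no cycles, so the required equalities form a forest. The probability that any false matching has size at least $\tau^2w$ is therefore at most $4^w\cdot4^w\cdot32^{-w}<1$. Fix strings with no such matching.

Cut $[T]$ into *blocks* of length $w$, the last possibly shorter. Give the blocks distinct codewords $(a_1,\dots,a_{3m})$ of a Reed–Solomon code of dimension $m$ over $\mathbb F_{2^w}$. Call the $3m$ marker components *tracks*. On track $t$, offset $r$ of a block has *label* $(a_t,r)$ and carries the symbol $\pi_{a_t}(r)$. Distinct positions share their label on fewer than $m$ tracks.

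**Part (b): decoding.** Read padding, and words outside $\Sigma^{3m}\times\Pi$, as blanks that match nothing. Cut $\mathbf v$ into *windows* of length $w$. For each window and track, repeat the following while possible, breaking ties by a fixed rule. Find a common subsequence of length at least $\tau w$ between the unlabelled words and some $\pi_a$, and give each matched word the corresponding label $(a,r)$. There are at most $1/\tau$ rounds.

A word *claims* position $j$ if its computed labels agree with those of $j$ on at least $2m$ tracks. It claims at most one position, because two sets of $2m$ tracks share at least $m$ tracks. If exactly one word claims $j$, use its payload. Otherwise erase position $j$.

This is an array program. A computed label is a lookup from the packed window track and the offset, a domain of size $(|\Sigma|+1)^ww\le T$. For each of the constantly many sets of $2m$ tracks, a second lookup with $T$ keys finds the claimed position, if there is one. Finally, Sum counts the claims and adds their payloads.

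**Part (c): random words.** Cut $\xi$ into *chunks* of length $w$. Call a chunk bad if, on some track, it has a common subsequence of length at least $\tau^2w$ with some $\pi_a$. Chunks are bad independently, each with probability at most

$$
3m\cdot2^w\cdot4^w\cdot32^{-w}\le2^{-w}.
$$

Hence fewer than $\tau T/w$ chunks are bad, except with probability at most $2^{\Lambda T/w+1-\tau T}\le2^{-\tau T/2}$. This event depends only on $\xi$, and we assume it from now on.

**Part (d): counting.** On a given track, call a surviving word of $\mathbf u$ *faulty* if it does not receive its true label. Call a surviving word of $\xi$ faulty if it receives any label.

Consider the words of one block that lie in one window. Fewer than $\tau w$ stay unlabelled, since otherwise another round would be possible. In each round, those that receive a wrong label form a false matching, so there are fewer than $\tau^2w$ of them. Thus at most $2\tau w$ of these words are faulty. Similarly, one good chunk has at most $\tau w$ faulty words in one window.

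Corruption preserves the order within $\mathbf u$, so the number of window–block pairs that share a word is at most the number of windows plus the number of blocks. Since $|\mathbf v|\le(2+\Lambda)T$, this is at most $(4+2\Lambda)T/w$. The same bound holds for window–chunk pairs. Including bad chunks, each track has at most

$$
3\tau(4+2\Lambda)T+\tau T=\eta T/6
$$

faulty words. So at most $\eta T/2$ words are faulty on more than $m$ tracks. Apart from these exceptions, each surviving word of $\mathbf u$ claims its own position and no word of $\xi$ makes a claim.

For every $j$,

$$
\phi(j)\le\mathbb I\{\text{original word }j\text{ does not claim }j\}+\#\{\text{other words claiming }j\}.
$$

Each edit contributes at most 1 to the sum of the right sides, and each exceptional word at most 2. $\square$

### B.2 Reducing the Errors to a Small Constant Fraction

Put $\Delta_1=\lceil16/(\eta\rho)^2\rceil$ and $\Pi=\mathbb F_{2^u}^{\Delta_1}$, where $u$ is the largest integer with $|\Sigma|^{3m}2^{u\Delta_1}\le|\mathcal U|$. We require $|\mathcal U|$ to be so large that

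$$
2^u\ge\Delta_1\qquad\text{and}\qquad u\Delta_1\ge(1-\eta)\log|\mathcal U|.
$$

This is our only condition on the vocabulary.

**Lemma B.2.** *For some $N=\Theta(T)$ with $N\ge(1-\delta-4\eta)T\log|\mathcal U|$, there is an $\mathbb F_2$-linear encoding $\{0,1\}^N\to\Pi^T$ with the following property. Given an estimate with $\sum_j\phi(j)\le(\delta+\eta)T$, an array program recovers all but $\rho^2N/4$ of the bits.*

*Proof.* Take the graph of (F1) with degree $\Delta_1$ and $T$ vertices per side. Let $k_1=\lfloor(1-\delta-2\eta)\Delta_1\rfloor$ and $N=Tk_1u$. The bound on $N$ follows from $1/\Delta_1\le\eta$.

Each left vertex encodes $k_1$ field elements by a Reed–Solomon code and places the result on its edges. Payload $j$ lists the edge symbols at right vertex $j$.

A left vertex decodes correctly if the average of $\phi$ over its neighbors is at most $\delta+2\eta$. Since $\phi$ takes values in $[0,2]$, its variance is at most 1. By (F1) and Chebyshev's inequality, the fraction of left vertices that fail is at most $4/(\Delta_1\eta^2)\le\rho^2/4$. Each left vertex needs $\Delta_1$ reads and one lookup of constant size. $\square$

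### B.3 Reducing the Errors to an Inverse Polylogarithmic Fraction

Put $\Delta_2=\lfloor\frac12\log T\rfloor$ and $N'=\Delta_2\lfloor N/\Delta_2\rfloor$.

**Lemma B.3.** *There are a binary linear code of length $N'$ and dimension at least $(1-2\eta)N'$, and an array program that reduces any $\rho^2N/4$ errors to $O(T/\log^8T)$ errors.*

*Proof.* Place the bits on the edges of a graph from (F1) of degree $\Delta_2$. Require the bits at every vertex to lie in the binary code of (F2). This imposes at most $2\eta N'$ linear constraints.

In each round, every vertex on one side replaces its bits by a nearest local codeword. The sides alternate. Let $s_t$ be the fraction of active vertices in round $t$ that see at least $\rho\Delta_2$ errors. All other active vertices decode correctly, so after round $t$ every wrong edge touches one of these vertices.

Since $N'\ge N/2$, we have $s_1\le\rho/2$. By (F1),

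$$
\rho s_{t+1}\le s_ts_{t+1}+2\sqrt{s_ts_{t+1}/\Delta_2}.
$$

By induction $s_t\le\rho/2$ and $s_{t+1}\le16s_t/(\rho^2\Delta_2)$. Thus $s_9=O(\log^{-8}T)$, and at most $s_9N'$ errors remain after nine rounds.

To implement a round, each active vertex packs its bits into an integer below $\sqrt T$. Each edge reads this integer and looks up its new bit, on a domain of size at most $\Delta_2\sqrt T$. $\square$

### B.4 Turning All Remaining Errors into Erasures

Put $R=\lceil\log T\rceil^2$ and $\gamma=R^{-3}$.

**Lemma B.4.** *Let $n=\Theta(T/\log T)$, and let $P\le T$ be prime. There are a linear code in $\mathbb F_P^n$ of dimension $(1-o(1))n$ and an array program with the following property. If a word differs from a codeword exactly on a set $E$ with $|E|<\gamma n$, the program outputs a set $F$ such that*

$$
E\subset F,\qquad |F|\le5|E|/\gamma.
$$

*Proof.* Split $[n]$ recursively into halves, as evenly as possible, stopping at intervals of size at most $1/\gamma$. The resulting tree has at most $\log T$ levels. Each child has at least a third of the size of its parent, so every interval has size at least $1/(3\gamma)\ge R$.

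**Part (a): the tests.** Give each interval $B$ its own $\lceil|B|/R\rceil$ checks. Join each position of $B$ to five of them, chosen independently and uniformly.

If a set of $t$ positions has fewer than $3t$ neighbors, at least $2t$ of its $5t$ choices repeat an earlier choice. The probability that this happens for some set with $1\le t\le3\gamma|B|$ is at most

$$
\sum_{1\le t\le3\gamma|B|}\binom{|B|}{t}\binom{5t}{2t}\Big(\frac{5tR}{|B|}\Big)^{2t}\le\sum_{t\ge1}(2400e\gamma R^2)^t<1.
$$

Fix graphs for which it does not happen. If $t'$ checks receive exactly one edge from such a set, then $5t\ge t'+2(3t-t')$. Hence $t'\ge t$.

The code requires the symbols at every check, counted with multiplicity, to sum to zero. There are at most $2n\log T/R=o(n)$ checks.

Let $\mathrm{viol}(B)$ be the number of checks of $B$ that the received word violates. A check with exactly one edge from $E$ is violated, so

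$$
\mathrm{viol}(B)\le5|E\cap B|,\qquad\text{and}\qquad
\mathrm{viol}(B)\ge|E\cap B|\ \text{ if }|E\cap B|\le3\gamma|B|. \tag{B.1}
$$

Mark $B$ when $\mathrm{viol}(B)\ge\gamma|B|$, and let $F$ be the union of the marked intervals.

**Part (b): every error is covered.** Let $i\in E$. The leaf containing $i$ has error density at least $\gamma$, and the root has density less than $\gamma$. Let $B$ be the largest interval containing $i$ with density at least $\gamma$. Its parent has density less than $\gamma$, so

$$
\gamma|B|\le|E\cap B|<3\gamma|B|.
$$

By (B.1), $B$ is marked.

**Part (c): the cover is small.** By (B.1), a marked interval satisfies $|B|\le5|E\cap B|/\gamma$. The maximal marked intervals are disjoint and cover $F$. Summing over them gives the bound.

**Part (d): the program.** The graphs have at most $5n\log T=O(T)$ edges in total. Each edge reads its symbol, each check sums its edges modulo $P$, and each interval counts its violated checks. Each of the $O(T)$ pairs $(i,B)$ with $i\in B$ then reads the mark of $B$. A final sum decides whether $i\in F$. All levels are processed by the same instructions. $\square$

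### B.5 Filling an Erasure

**Lemma B.5.** *There is $\theta>0$, depending only on $\eta$, with the following property. For every large power of two $q$ with $q^2=O(T)$, there is a linear code of functions $\mathbb F_q^2\to\mathbb F_q$ of dimension at least $(1-\eta)q^2$. Given a codeword with at most $\theta q^2/2$ erasures, an array program recovers its value at any requested point.*

*Proof.* We use the lifted code of Guo et al. Choose $s$ with $(15/16)^s\le\eta$, and put $\theta=4^{-s}$. Write $0\le i,j<q$ with $\log q$ binary digits, and divide the top $2s$ digit positions into $s$ adjacent pairs. Call $X^iY^j$ *good* if both $i$ and $j$ vanish on one common pair. The code is the span of the good monomials. There are at least $(1-\eta)q^2$ of them, and they are linearly independent as functions.

Restrict a good monomial to a line with parameter $t$. In characteristic two, the result is a combination of powers $t^{i'+j'}$, where the binary digits of $i',j'$ are bounded by those of $i,j$. Reducing by $t^q=t$ gives an exponent in $[0,q-1]$ that is congruent modulo $q$ to $i'+j'$ or $i'+j'+1$. In the vanishing pair of digits, the lower digit absorbs any carry and the upper digit stays zero. The reduced exponent is therefore below $(1-\theta)q$. So every codeword has degree below $(1-\theta)q$ on every line.

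The $q+1$ lines through the requested point $z$ partition the other points. One of these lines, $z+tv$, has at most $\theta q/2$ erasures with $t\ne0$. Let $I\subset\mathbb F_q^\times$ be its set of intact parameters. Then $|I|\ge q-1-\theta q/2\ge(1-\theta)q$, so the codeword $g$ satisfies

$$
g(z)=\sum_{t\in I}g(z+tv)\prod_{t'\in I\setminus\{t\}}\frac{t'}{t'-t}. \tag{B.2}
$$

We now implement this formula. Field addition and multiplication are lookups of size $q^2$. Each pair $(v,t)$ reads the symbol and the erasure mark at $z+tv$, and each direction counts its erasures. The first admissible direction is found by comparing all $(q+1)^2$ pairs of directions.

A constant array indexed by $(t,t')$ holds the discrete logarithm of $t'/(t'-t)$. Summing over $t'\in I\setminus\{t\}$, reducing modulo $q-1$ and looking up the power gives all the products in (B.2). To add the terms, unpack their $O(q\log q)$ bits and sum each bit position modulo two. Every array has length $O(q^2)$. $\square$

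### B.6 Proofs of the Results in Section 3

*Proof of Theorem 3.1.* Take $N$ and $N'$ as above. Let $q$ be the largest power of two with $q^2\log(2q)\le\eta N/4$. Choose a prime $P\in(q,2q)$ and set

$$
n=\lfloor(1-2\eta)N'/\log(2q)\rfloor.
$$

Then $\log q\sim\frac12\log T$, $n=\Theta(T/\log T)$, and $\eta n/32\le q^2\le\eta n$.

Encode as follows, filling unused coordinates with zeros.

1. Write the message in the information coordinates of $\lfloor(1-\eta)n/q^2\rfloor$ codewords of Lemma B.5.
2. Regard the symbols of these codewords as integers below $q$, and write them in the information coordinates of the code of Lemma B.4.
3. Write the resulting $n$ symbols, with $\log(2q)$ bits each, in the information coordinates of the code of Lemma B.3.
4. Apply the encoding of Lemma B.2, and attach the markers of Lemma B.1.

The number of available message bits is at least

$$
(1-\eta)(1-2\eta)\,n\log q\ \ge\ (1-6\eta)N\ \ge\ (1-\delta-10\eta)T\log|\mathcal U|\ \ge\ k.
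$$

To decode, run the programs of Lemmas B.1, B.2 and B.3. Pack the information bits into $n$ integers and reduce them modulo $P$. The set $E$ of wrong symbols has size $O(T/\log^8T)$, whereas $\gamma n=\Theta(T/\log^7T)$. Lemma B.4 therefore gives $F\supset E$ with

$$
|F|=O(T/\log^2T)=o(q^2).
$$

Erase $F$. Each codeword from step 1 now has no errors and fewer than $\theta q^2/2$ erasures, so Lemma B.5 recovers any requested message symbol.

The requested bits lie in $O(A)$ symbols. Run Lemma B.5 that many times and extract the bits by division. The address translations between stages are lookups of size $O(T)$. The whole decoder is thus an array program. Every corrupted prompt has between $T_0$ and $(2+\Lambda)T$ words, so Lemma A.1(b) completes the proof. $\square$

*Proof of Corollary 3.2.* Store the names of $W_1,\dots,W_L$ consecutively as the message. We maintain the invariant that, during pass $\ell$, there are $\ell$ flagged tokens and the last holds $z_{\ell-1}$. Here $z_0=z$ and $z_\ell=W_\ell\sigma(z_{\ell-1})$.

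A head of constant score counts the flags and obtains $\ell$. The decoder retrieves the name of $W_\ell$. Using (A.1), the last token computes

$$
z_\ell=\sum_{W\in\mathcal W}\mathbb I\{W=W_\ell\}\,W\sigma(z_{\ell-1}).
$$

A feed-forward layer can apply any linear map, since $t=\sigma(t)-\sigma(-t)$. Use the final one to move $z_\ell$ into the data slot, clear the workspace, and advance the positional encoding by (P2). This preserves the invariant. Since $\sigma(z)=z$, we have $z_L=g(z)$. $\square$

*Proof of Corollary 3.3.* For part 1, take the decoder above with $\Lambda=0$ and $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma A.1(a) at all $k$ addresses in parallel.

For part 2, set $N=T$ and use only encoding steps 1–3, padding the result to length $T$. The rate is at least $1-6\eta$, and $\rho^2T/4$ substitutions are corrected.

Apart from relabelling symbols and attaching fixed markers, each encoding step is linear over $\mathbb F_2$ or $\mathbb F_P$. Each output symbol is thus a sum of polynomially many $O(\log T)$-bit terms, followed by a remainder. The proof of Lemma A.1(a) places this in $\mathsf{TC}^0$. $\square$

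## C Technical Details and Proofs for Section 4

*Proof of Theorem 4.1.* Use the code of Theorem 3.1 with $\varepsilon=(1-\delta)/2$. It suffices to reach error $Ck^{-\beta/p}$. Below, $C$ and $C_1$ depend only on $p$ and $\beta$.

**Part (a): describing $f$ by short records.** Divide $[0,1]^p$ into $J^p$ equal cubes, with $J$ chosen below. On the cube with lower corner $z$, Taylor expansion gives

$$
f(z+y/J)=\sum_{|\alpha|<\beta}c_\alpha y^\alpha+J^{-\beta}r(y),\qquad y\in[0,1]^p,
$$

where $|c_\alpha|\le1$. The derivatives of $r$ of order $\beta$ are bounded by 1, and those of lower order vanish at zero. Hence $r\in p^\beta\mathcal C^\beta_{\rm u}([0,1]^p)$. By (F3), this class has a net of at most $\sqrt k$ elements and radius $C(\log k)^{-\beta/p}$.

The record of a cube consists of the coefficients $c_\alpha$, rounded to multiples $\tilde c_\alpha$ of $k^{-\beta}$, and the name of a net element nearest to $r$. Records have a common length of at most $C_1\log k$ bits. With

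$$
J=\big\lfloor(k/(C_1\log k))^{1/p}\big\rfloor,
$$

all records fit in $k$ bits. The prompt for $f$ is the encoding of their concatenation.

**Part (b): evaluation on a grid.** Put $G=\lceil\log k\rceil^\beta$. Tabulate every net element on $\{0,1/G,\dots,1\}^p$, rounding to multiples of $k^{-\beta}$. This lookup has $O(T)$ entries and does not depend on $f$.

Let $\Gamma=Jk^\beta$. Given $\nu\in\{0,\dots,\Gamma-1\}^p$, division yields the cube containing $\nu/\Gamma$ and the local coordinate $y\in k^{-\beta}\mathbb Z^p$. Retrieve the record of that cube and form

$$
\Phi(\nu)=\sum_{|\alpha|<\beta}\tilde c_\alpha y^\alpha+J^{-\beta}\,\tilde r(\lfloor Gy\rfloor/G),
$$

where $\tilde r$ is the tabulated net element. Since $r$ is $C$-Lipschitz,

$$
|\Phi(\nu)-f(\nu/\Gamma)|\le Ck^{-\beta}+CJ^{-\beta}\big((\log k)^{-\beta/p}+G^{-1}\big)\le Ck^{-\beta/p}.
$$

For $Z=J^\beta k^{\beta^2}$, the number $Z\Phi(\nu)$ is an integer computed by an array program. Add the constant $1/Z$ to every positional encoding. Lemma A.1(b) and (A.1) then give $\Phi(\nu)$.

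**Part (c): real queries.** We remove the discontinuities of rounding by a median, in the manner of Lu et al. (2021). Put $s=2p+1$. Run $s$ copies of the computation in disjoint workspace coordinates. Copy $e\in\{0,\dots,s-1\}$ uses

$$
\nu_i=\min\Big\{\Gamma-1,\ \Big\lfloor\frac{s\Gamma x_i+e}{s}\Big\rfloor\Big\},\qquad i\in[p].
$$

By (P1), for each $i$ the division is inexact for at most one $e$. So at least $p+1$ copies compute every $\nu_i$ exactly, and the other copies cannot affect them. For an exact copy, $\|\nu/\Gamma-x\|_\infty\le1/\Gamma$. Its output is therefore within $Ck^{-\beta/p}$ of $f(x)$.

Since a majority of the outputs lie in this interval, so does their median. The median is a fixed composition of maxima and minima, which feed-forward layers compute exactly. Write it in the first coordinate. Retrieval succeeds for every corruption covered by Theorem 3.1, which proves both assertions. $\square$

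*Proof of Theorem 4.2.* Let $K\le T$. Suppose that two prompts share their first $T-K$ words, and write them as $\mathbf{ab}$ and $\mathbf{ab}'$. The string $\mathbf{abb}'$ is obtained from either one by $K$ insertions. Distinct recoverable messages must therefore have distinct prefixes of length $T-K$. There are only $|\mathcal U|^{T-K}$ such prefixes, which proves the bound on stored bits.

Now choose a minimizing prompt for each $f$, and group the functions by this prefix. Two functions in one group are both within $\mathcal E(T,K)$ of the output on a common string. Hence $\mathcal C_{\rm u}^\beta([0,1]^p)$ is covered by $|\mathcal U|^{T-K}$ balls of radius $2\mathcal E(T,K)$. For $K<T$, (F3) gives the stated lower bound.

For $K=T$, the functions $1$ and $-1$ lie in the same group, so $\mathcal E(T,T)\ge1$. The error is nondecreasing in $K$, which covers $K>T$. Only insertions were used. $\square$
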